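\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{reprop}{Proposition}
\newtheorem*{rethm}{Theorem}

\newcommand{\cvar}{\operatorname{CVaR}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\Vmin}{V_{\min}}
\newcommand{\Vmax}{V_{\max}}
\title{Imagining Rollouts to Be Optimistic:\\ A Short Proof of CVaR Optimism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimistic exploration for conditional value at risk (CVaR) calls for
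estimates that are unlikely to fall below the true CVaR of a policy.
Keramati et al.\ showed that in tabular Markov decision processes, lowering
the distribution function after each empirical Bellman backup produces such
estimates at all risk levels at once, with a shift that is only logarithmic in
the number of states. In this paper, we give a short proof of their theorem.
We complete each observed transition with an imagined rollout, which reduces
the whole sampling error to the height of a random lattice path. A single
comparison inequality then gives both convergence and optimism. The proof
needs no covering argument and quotes no concentration inequality other than
Markov's. It shows that the shift $2\sqrt{\ln(2|\Scal||\Acal|/\delta)}$
suffices.
\end{abstract}

\section{Introduction}

An agent that learns from limited data has to account for how wrong its model
might be. In reinforcement learning (RL) for expected return, this means
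bounding the error in one number for each state and action. A risk-sensitive
agent has a harder job. If it cares about the conditional value at risk (CVaR),
the mean of the lowest $\alpha$-fraction of returns, then it must track errors
in a whole distribution as they pass through repeated Bellman backups.

\citet{keramati} addressed this problem with an operator that lowers the
cumulative distribution function (CDF) of the return by $c/\sqrt n$ at a
state-action pair with $n$ samples. Their main theorem says that policy
evaluation with this operator converges, and that with probability $1-\delta$
the limit is optimistic at every risk level, for a shift
$c=O(\ln(|\Scal||\Acal|/\delta))$. The difficult part is to make $c$ this
small. Their proof separates reward errors from transition errors. It treats
the former with the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality, and the
latter with a discretization of the return axis, Hoeffding's inequality and an
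$\ell_1$ bound for multinomials. Convergence rests on a contraction theorem in
the Cram\'er metric, and four further lemmas pass from distributions to CVaR.

Our approach is to keep the two errors together. Imagine continuing each
observed transition by running the policy in the true environment. By the
Bellman equation, this yields independent draws from the true return
distribution. Averaging over the imagined part, after shuffling the observed
rewards, recovers exactly the empirical backup of that distribution. Its error
is therefore controlled by the discrepancy between two independent samples
from one law, which can be bounded by counting paths. The rollouts appear only
in the analysis, and the estimator is unchanged.

\section{Background and Notation}

The quantile function of a CDF $F$ is $F^{-1}(u)=\inf\{x:F(x)\ge u\}$ for
$u\in(0,1)$. It satisfies $F^{-1}(u)\le x\iff u\le F(x)$, so $F^{-1}(U)$ has
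CDF $F$ when $U$ is uniform on $(0,1)$. The quantile functions of laws with
bounded support are exactly the bounded, non-decreasing, left-continuous
functions on $(0,1)$.

For a bounded random variable $X$, or for its law, set
\[
\cvar_\alpha(X)=\sup_{\nu\in\RR}\Big\{\nu-\frac1\alpha\EE[(\nu-X)^+]\Big\},
\qquad \alpha\in(0,1],
\]
and $\cvar_0(X)=\operatorname{ess\,inf}X$. These expressions are monotone in
$X$, and adding a constant to $X$ adds the same constant to them. Hence
\begin{equation}\label{eq:cvar}
X\le X'+\epsilon\ \text{ a.s.}\quad\Longrightarrow\quad
\cvar_\alpha(X)\le\cvar_\alpha(X')+\epsilon\quad\text{for all }\alpha\in[0,1].
\end{equation}

We work in a Markov decision process (MDP) with finite state and action sets
$\Scal,\Acal$ and discount $\gamma\in[0,1)$. At $(s,a)$, the reward
$r\sim R(s,a)$ and the next state $s'\sim P(s,a)$ are drawn independently.
Fix a stationary policy $\pi$, and let $Z_\pi(s,a)$ be the law of its
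discounted return from $(s,a)$. Returns are assumed to lie in $[\Vmin,\Vmax]$,
so rewards are bounded as well.

\paragraph{Distributional Reinforcement Learning}
Let $\Zcal$ consist of all families $Z=(Z(s,a))_{s,a}$ of laws on $\RR$ with
bounded support. The Bellman backup $\Tcal^\pi Z(s,a)$ is the law of
$r+\gamma G$, where $r\sim R(s,a)$ and, independently of $r$, we draw
$s'\sim P(s,a)$, $a'\sim\pi(s')$ and $G\sim Z(s',a')$. Splitting the first
reward off the return gives the Bellman equation $\Tcal^\pi Z_\pi=Z_\pi$.

For $\epsilon\ge0$, we write $Z\preceq_\epsilon Z'$ if at every $(s,a)$
\[
F^{-1}_{Z(s,a)}(u)\le F^{-1}_{Z'(s,a)}(u)+\epsilon\quad\forall u,
\qquad\text{or equivalently}\qquad
F_{Z'(s,a)}(x)\le F_{Z(s,a)}(x+\epsilon)\quad\forall x.
\]
Thus $\preceq_0$ is stochastic dominance. We use the $\infty$-Wasserstein
metric
\[
d(Z,Z')=\max_{s,a}\,\sup_u\big|F^{-1}_{Z(s,a)}(u)-F^{-1}_{Z'(s,a)}(u)\big|,
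\]
for which $d(Z,Z')\le\epsilon$ means that $Z\preceq_\epsilon Z'$ and
$Z'\preceq_\epsilon Z$. The space $(\Zcal,d)$ is complete, since uniform limits
preserve boundedness, monotonicity and left-continuity.

\section{Optimistic Distributional Operator}

We adopt the batch setting of \citet{keramati}. Each pair $(s,a)$ has a fixed
number $n(s,a)$ of independent samples $(r_i,s'_i)$, and $\pi$ does not depend
on them. The empirical backup $\hat\Tcal^\pi$ is obtained from $\Tcal^\pi$ by
replacing $R(s,a)$ and $P(s,a)$ with the empirical laws $\hat R(s,a)$ of the
$r_i$ and $\hat P(s,a)$ of the $s'_i$. For $c\ge0$, the optimism operator
$O_c:\Zcal\to\Zcal$ is given by
\begin{equation}\label{eq:op}
F_{O_cZ(s,a)}(x)=\big(F_{Z(s,a)}(x)-b(s,a)\,\one\{x<\Vmax\}\big)^+,
\qquad b(s,a)=\frac{c}{\sqrt{n(s,a)}},
\end{equation}
where an unsampled pair receives the full shift $b(s,a)=1$.
\citet{keramati} consider laws on $[\Vmin,\Vmax]$ and use the indicator of
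$[\Vmin,\Vmax)$. The two formulas agree whenever there is no mass below
$\Vmin$, so \eqref{eq:op} extends their operator to all of $\Zcal$.
We abbreviate the optimistic backup as $\Bcal=O_c\hat\Tcal^\pi$.

\section{Theoretical Analysis}

First, we record the one deterministic property of $\Bcal$ that we need. With
$\epsilon=0$ it says that $\Bcal$ preserves stochastic dominance, and used in
both directions it says that $\Bcal$ is a contraction.

\begin{proposition}\label{prop:compare}
For every dataset and all $c,\epsilon\ge0$, if $Z\preceq_\epsilon Z'$ then
$\Bcal Z\preceq_{\gamma\epsilon}\Bcal Z'$. Consequently, $\Bcal$ has a unique
fixed point $Z_\infty\in\Zcal$, and
$d(\Bcal^mZ_0,Z_\infty)\le\gamma^md(Z_0,Z_\infty)$ for all $Z_0\in\Zcal$.
\end{proposition}

Next, we state Theorem~1 of \citet{keramati} with an explicit shift. Their
limit $(O_c\hat\Tcal^\pi)^\infty Z_0$ is the fixed point $Z_\infty$ above.

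\begin{theorem}\label{thm:main}
Let $\delta\in(0,1)$ and $c\ge2\sqrt{\ln(2|\Scal||\Acal|/\delta)}$. With
probability at least $1-\delta$, simultaneously for all $Z_0\in\Zcal$, all
$\alpha\in[0,1]$ and all $(s,a)$,
\[
\lim_{m\to\infty}\cvar_\alpha\big((O_c\hat\Tcal^\pi)^mZ_0(s,a)\big)
=\cvar_\alpha(Z_\infty(s,a))\ge\cvar_\alpha(Z_\pi(s,a)).
\]
\end{theorem}

The threshold for $c$ is $O(\ln(|\Scal||\Acal|/\delta))$, and it does not
depend on the sample sizes, the discount, the range of returns or the risk
level. The original proof also reaches the square root of this logarithm, with
an explicit threshold of at least $2\sqrt{2\ln(3|\Scal||\Acal|/\delta)}$, so the
simplification costs nothing. Rewards and returns may have atoms.

To prove the theorem, it is enough to show that one optimistic backup moves
$Z_\pi$ upward, since Proposition~\ref{prop:compare} then applies to all later
backups. That one step is Lemma~\ref{lem:step}, where the imagined rollouts
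enter. The lemma does not involve the number of states, which appears only in
a union bound over $(s,a)$. Complete proofs are in the appendix. Beyond the
elementary facts above, they quote only Banach's fixed-point theorem and the
inequalities of Jensen and Markov.

\section{Related Work}

The operator and the theorem are due to \citet{keramati}, and theirs is the
only earlier proof of the full statement that we know. We keep their idea of
starting the iteration at $Z_\pi$ and propagating stochastic dominance.
\citet{ma} adapt their error decomposition to offline RL, and \citet{liang}
use CDF shifts to obtain regret bounds for the entropic risk. The CDF
confidence widths in both works carry a factor $\sqrt{|\Scal|}$.

Proposition~\ref{prop:compare} is a distributional form of the monotonicity
and discounting conditions of \citet{blackwell}. For the backup without
optimism, Wasserstein contraction was shown by \citet{bellemare}, and
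\citet{rowland} use its monotonicity under stochastic dominance.

Bounds of the same type as Lemma~\ref{lem:step} are known. \citet{zhang}
control the error of the empirical backup at the true return distribution in
their sample-complexity analysis, which includes the Kolmogorov metric.
\citet[Appendix~B]{kleinberg} bound averages of independent random monotone
functions by drawing auxiliary samples and applying the DKW inequality.
\citet{reeve} and \citet{leboudec} give short proofs of that inequality in its
sharp form, which we do not need.

The devices in our proof of the lemma are classical. Averaging over
permutations comes from the treatment of $U$-statistics by \citet{hoeffding},
the second sample is the ghost sample of \citet{vc}, and the path count is
that of \citet{gk}. Our contribution is to combine them with the Bellman
equation, so that one conditional expectation handles rewards, transitions and
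all return thresholds together.

\section{Conclusion}

We have derived convergence and CVaR optimism of the shifted distributional
backup from a comparison inequality and a path count. Like the original
theorem, the result concerns the evaluation of a fixed policy from fixed
sample sizes. It makes no claim about CVaR-greedy control, where the policy
depends on the data.

\appendix
\section{Appendix}
\subsection{Theoretical Analysis}

\begin{reprop}[Restatement of Proposition~\ref{prop:compare}]
For every dataset and all $c,\epsilon\ge0$, if $Z\preceq_\epsilon Z'$ then
$\Bcal Z\preceq_{\gamma\epsilon}\Bcal Z'$. Consequently, $\Bcal$ has a unique
fixed point $Z_\infty\in\Zcal$, and
$d(\Bcal^mZ_0,Z_\infty)\le\gamma^md(Z_0,Z_\infty)$ for all $Z_0\in\Zcal$.
\end{reprop}

\begin{proof}
Fix $(s,a)$. Realize both empirical backups with the same draws $r,s',a'$ and
the same independent uniform $U$:
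\[
X=r+\gamma F^{-1}_{Z(s',a')}(U),\qquad X'=r+\gamma F^{-1}_{Z'(s',a')}(U).
\]
Then $X\le X'+\gamma\epsilon$, so $F_{X'}(x)\le F_X(x+\gamma\epsilon)$ for all
$x$. Since $\one\{x<\Vmax\}$ is non-increasing in $x$,
\[
F_{X'}(x)-b(s,a)\one\{x<\Vmax\}\le
F_X(x+\gamma\epsilon)-b(s,a)\one\{x+\gamma\epsilon<\Vmax\}.
\]
Taking positive parts gives $\Bcal Z\preceq_{\gamma\epsilon}\Bcal Z'$.
Applying this in both directions with $\epsilon=d(Z,Z')$ shows that $\Bcal$ is
a $\gamma$-contraction of the complete space $(\Zcal,d)$, and Banach's theorem
applies.
\end{proof}

\begin{rethm}[Restatement of Theorem~\ref{thm:main}]
Let $\delta\in(0,1)$ and $c\ge2\sqrt{\ln(2|\Scal||\Acal|/\delta)}$. With
probability at least $1-\delta$, simultaneously for all $Z_0\in\Zcal$, all
$\alpha\in[0,1]$ and all $(s,a)$,
\[
\lim_{m\to\infty}\cvar_\alpha(\Bcal^mZ_0(s,a))
=\cvar_\alpha(Z_\infty(s,a))\ge\cvar_\alpha(Z_\pi(s,a)).
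\]
\end{rethm}

\begin{proof}
By Lemma~\ref{lem:step} below and a union bound, with probability at least
$1-2|\Scal||\Acal|e^{-c^2/4}\ge1-\delta$,
\[
F_{\hat\Tcal^\pi Z_\pi(s,a)}(x)-b(s,a)\le F_{Z_\pi(s,a)}(x)
\qquad\text{for all }s,a,x.
\]
(At unsampled pairs the left side is at most $0$.) On this event
$F_{\Bcal Z_\pi(s,a)}(x)\le F_{Z_\pi(s,a)}(x)$: for $x<\Vmax$ take positive
parts, and for $x\ge\Vmax$ the right side is $1$. Thus
$Z_\pi\preceq_0\Bcal Z_\pi$, and Proposition~\ref{prop:compare} gives
\[
Z_\pi\preceq_0\Bcal Z_\pi\preceq_0\Bcal^2Z_\pi\preceq_0\cdots.
\]
The quantile functions in this chain converge to those of $Z_\infty$, so
$Z_\pi\preceq_0Z_\infty$.

Now realize every law as $F^{-1}(U)$ with a common $U$. Then \eqref{eq:cvar}
gives $\cvar_\alpha(Z_\pi(s,a))\le\cvar_\alpha(Z_\infty(s,a))$, and also
\[
\big|\cvar_\alpha(\Bcal^mZ_0(s,a))-\cvar_\alpha(Z_\infty(s,a))\big|
\le d(\Bcal^mZ_0,Z_\infty)\le\gamma^md(Z_0,Z_\infty)\to0.\qedhere
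\]
\end{proof}

\begin{lemma}\label{lem:step}
Fix $(s,a)$ with $n=n(s,a)\ge1$, and let $F$ and $\hat F$ be the CDFs of
$Z_\pi(s,a)$ and $\hat\Tcal^\pi Z_\pi(s,a)$. For every $c\ge0$,
\[
\PP\Big[\sup_x\big(\hat F(x)-F(x)\big)>c/\sqrt n\Big]\le2e^{-c^2/4}.
\]
\end{lemma}

\begin{proof}
\emph{Imagined rollouts.}
Given the samples $\Dcal=(r_i,s'_i)_{i\le n}$ at $(s,a)$, draw
$a'_i\sim\pi(s'_i)$ and $G_i\sim Z_\pi(s'_i,a'_i)$, independently for each
$i$. Independently of everything else, draw a uniform permutation $\sigma$ of
$\{1,\dots,n\}$ and i.i.d.\ variables $Y_1,\dots,Y_n$ with CDF $F$. Put
\[
X_i=r_{\sigma(i)}+\gamma G_i,\qquad
W=\max_x\sum_{i=1}^n\big(\one\{X_i\le x\}-\one\{Y_i\le x\}\big)
\in\{0,\dots,n\}.
\]
Conditionally on $\Dcal$, the reward $r_{\sigma(i)}$ has law $\hat R(s,a)$ and
is independent of $G_i$. Averaging over $i$ amounts to drawing the next state
from $\hat P(s,a)$, so $\frac1n\sum_i\PP[X_i\le x\mid\Dcal]=\hat F(x)$.
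Therefore
\begin{equation}\label{eq:cond}
n\big(\hat F(x)-F(x)\big)\le\EE[W\mid\Dcal]\qquad\text{for all }x.
\end{equation}
Without conditioning, the shuffled rewards are still i.i.d.\ with law
$R(s,a)$, and they are independent of the i.i.d.\ sequence $(G_i)$. By the
Bellman equation, $X_1,\dots,X_n,Y_1,\dots,Y_n$ are thus i.i.d.\ with CDF $F$.

\emph{Counting paths.}
Sort these $2n$ variables, breaking ties uniformly at random. Starting at
height $0$, step up for each $X_i$ and down for each $Y_i$. By symmetry, the
result is uniform among the $\binom{2n}{n}$ paths of $2n$ steps that end at
$0$, and $W$ is at most its maximum height. For $1\le k\le n$, reflecting a
path after its first visit to height $k$ matches those that reach $k$
bijectively with the $\binom{2n}{n+k}$ paths that end at $2k$. Hence
\[
\PP[W\ge k]\le\frac{\binom{2n}{n+k}}{\binom{2n}{n}}
=\prod_{j=1}^k\Big(1-\frac{k}{n+j}\Big)
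\le\Big(1-\frac{k}{2n}\Big)^k\le e^{-k^2/(2n)}.
\]
As $W\in\{0,\dots,n\}$, rounding up gives $\PP[W\ge t]\le e^{-t^2/(2n)}$ for
all real $t\ge0$. So $H=e^{W^2/(4n)}$ satisfies $\PP[H\ge h]\le h^{-2}$ for
$h\ge1$, and $\EE[H]\le1+\int_1^\infty h^{-2}\,dh=2$.

\emph{Returning to the data.}
On the event in the statement, \eqref{eq:cond} gives
$\EE[W\mid\Dcal]>c\sqrt n$, and then $\EE[H\mid\Dcal]>e^{c^2/4}$ by Jensen's
inequality. By Markov's inequality, this has probability at most
$e^{-c^2/4}\,\EE[H]\le2e^{-c^2/4}$.
\end{proof}

\end{document}
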